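# A short proof of FDR control and optimality for min-Storey procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Roquain proved that their min-Storey (MS) and interval-min-Storey (IMS) procedures control the false discovery rate (FDR) in finite samples and have asymptotically optimal power among adaptive Benjamini–Hochberg procedures. We give a short proof of both statements. A single argument gives FDR control with no capping, fixed capping or data-driven capping, for independent and for conformal $p$-values. Optimality follows from the classical Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and the law of large numbers. The proof recovers the original rates and constants in the power bounds. It also shows that, with $m$ tests and $n$ calibration points, a different tuning improves the conformal rate from $(n\wedge m)^{-1/8}$ to $(n\wedge m)^{-1/4}$, up to a logarithmic factor.

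## 1 Introduction

### 1.1 Background

The Benjamini–Hochberg (BH) procedure at level $\alpha$ has FDR at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true nulls. This holds for independent $p$-values [2] and for conformal $p$-values [1, 10]. Adaptive procedures try to recover the factor $\pi_0$ by running BH at level $\alpha/\hat\pi$ for an estimator $\hat\pi$ [3, 5, 14]. Storey's estimator [13] is essentially the fraction of $p$-values in $[\lambda,1]$ divided by the length of that interval.

Gao and Roquain [6] minimize this ratio over $\lambda$ (MS), or over intervals above a capping threshold (IMS), and multiply the minimum by a normalizing factor. Their main result has two parts. The procedures control the FDR [6, Theorems 4.1–4.3], and their power is asymptotically optimal [6, Theorem 5.1, Corollaries 5.4 and 5.7]. We prove both parts.

### 1.2 FDR control

The general bound in [6] is proved in four cases: monotone or capped estimators, with independent or conformal $p$-values. It does not cover data-driven capping, which needs a further proof based on an invariance property of the threshold.

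**Contribution 1: one argument for all procedures.** We use only the fact that lowering rejected $p$-values cannot lower the threshold. Let $\tau$ be the supremum of the values at which a given null $p$-value would be rejected. The rejection has probability at most $\tau$, and whenever it occurs the threshold is at least $\tau$. The two factors $\tau$ cancel in the FDR (Proposition 3.1).

### 1.3 Optimality

The power analysis in [6] uses three DKW inequalities, one of them quoted from a manuscript in preparation, and three separate concentration results. Its lower bound on competing estimators has two cases, and the capped case requires a long approximation of the threshold.

**Contribution 2: one computation for all models.** Conformal $p$-values are uniformly close to independent variables. This changes the number of $p$-values in an interval only near its endpoints, so the classical DKW inequality controls the normalizing factors and the estimators in every model. For the lower bound, we choose a level at which the threshold is *equal* to the capping with probability tending to one.

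### 1.4 Comparison with previous arguments in the literature

The use of $\tau$ adapts the super-uniformity lemma of Blanchard and Roquain [4, Lemma 3.2(i)]. That lemma concerns monotone functions, and our point is that monotonicity is only needed where rejection occurs. A related lemma for thresholds with a leave-one-out invariance appears in [12]. Ignatiadis, Wang and Ramdas [9] recently placed MS under independence in a framework of compound e-values. They treat capping separately, and refer to [6] for the normalizing factor and for optimality.

Our description of conformal $p$-values through the rank of one test score comes from [10]. Applying DKW separately to the calibration and test samples is an idea of [7]. The identifiable null proportion goes back to [8]. From [6] we keep the comparison of indistinguishable parameters, their explicit construction, and the passage from estimation bounds to power bounds. No result of [6] is assumed.

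## 2 Preliminaries

### 2.1 Settings

We observe $p=(p_1,\dots,p_m)\in[0,1]^m$. The true nulls form a set $\mathcal H_0\subset[m]$ of size $m_0$. There are two settings.

- *Independent.* The $p_i$ are independent, and $\mathbb P(p_i\le t)\le t$ for all $i\in\mathcal H_0$ and $t\in[0,1]$.
- *Conformal.* With $h=1/(n+1)$, we have $p_i=h\,(1+\#\{k\in[n]:S_k\ge S_{n+i}\})$. The scores $S_1,\dots,S_{n+m}$ are almost surely distinct. Given the non-null test scores, the remaining $n+m_0$ scores are exchangeable.

In the independent setting we put $n=\infty$ and $h=0$. For a vector $x$, write $N_x(I)=\#\{j:x_j\in I\}$ and $R_x(t)=N_x([0,t])$.

For $i\in\mathcal H_0$, define $q^i\in[0,1]^m$ by $q^i_i=0$ and, for $j\ne i$,
$$
q^i_j=p_j\quad\text{(independent)},\qquad q^i_j=h\,\#\{k\in[n]\cup\{n+i\}:S_k\ge S_{n+j}\}\quad\text{(conformal)}.
$$
Let $Q_s$ be the law of $q^1$ when there are $s$ hypotheses, all null, and the $p$-values (respectively the scores) are i.i.d. uniform.

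### 2.2 Adaptive BH procedures and FDR

Estimators and thresholds are nonnegative measurable functions of $p$. The procedure that rejects the $p$-values in $[0,T]$ has
$$
\mathrm{FDR}=\mathbb E\,\frac{\#\{i\in\mathcal H_0:p_i\le T\}}{1\vee R_p(T)},\qquad
\mathrm{Pow}=\mathbb E\,\frac{\#\{i\notin\mathcal H_0:p_i\le T\}}{m}.
$$
The adaptive BH procedure $\mathrm{ABH}_\alpha(\hat\pi,\kappa)$ with capping $\kappa\in[0,1]$ uses the threshold
$$
\max\{t\in[0,\kappa]: mt\hat\pi\le\alpha R_p(t)\}. \tag{1}
$$
We omit $\kappa$ when it equals $1$.

This is the usual step-up rule, in the form given in [14]. Indeed, let $t_k=\kappa\wedge(\alpha k/(m\hat\pi))$, read as $\kappa$ if $\hat\pi=0$, and let $\hat k=\max\{k:p_{(k)}\le t_k\}$ with $p_{(0)}=0$. Then $t_{\hat k}$ belongs to the set in (1). Any $t$ in that set satisfies $p_{(k)}\le t\le t_k$ for $k=R_p(t)$, so $t\le t_{\hat k}$.

### 2.3 The MS and IMS procedures

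Fix $\epsilon,\underline\pi\in(0,1)$. For $\kappa\in[0,1-\epsilon]$, consider the classes of intervals
$$
\mathcal T=\{[\lambda,1]:0\le\lambda\le1-\epsilon\},\qquad
\mathcal I_\kappa=\{(a,b):\kappa\le a,\ a+\epsilon\le b\le1\}.
$$
For a class $\mathcal I$, put
$$
Z_{\mathcal I}(x)=\sup_{I\in\mathcal I}\frac{|I|}{1\vee N_x(I)},\qquad
K_{\mathcal I}=\max_{\underline\pi m\le s\le m}\ \mathbb E_{q\sim Q_s}[sZ_{\mathcal I}(q)].
$$
The normalizing factors are $C=K_{\mathcal T}$ and $D=K_{\mathcal I_0}$, and the estimators of [6] are
$$
\hat\pi^{\rm MS}=\underline\pi\vee\frac{C}{mZ_{\mathcal T}(p)},\qquad
\hat\pi^{\rm IMS}_\kappa=\underline\pi\vee\frac{D}{mZ_{\mathcal I_\kappa}(p)}.
$$
The MS procedure is $\mathrm{ABH}_\alpha(\hat\pi^{\rm MS})$, and IMS-$\kappa$ is $\mathrm{ABH}_\alpha(\hat\pi^{\rm IMS}_\kappa,\kappa)$. The procedure IMS-$\hat\kappa$ uses the data-driven capping
$$
\hat\kappa=\sup\{t\in[0,1-\epsilon]:mt\hat\pi^{\rm IMS}_t\le\alpha R_p(t)\}. \tag{2}
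$$

**Remark 2.1.** Our $C$ is the factor that appears in the proof in [6, Section A.4]. The finite maximum displayed in [6, (17)] leaves out the limit $\lambda\downarrow0$, which matters because $q_1=0$.

This term is necessary. Take $m=2$ independent uniform nulls, $\epsilon=1/2$, $\underline\pi=3/4$ and $\alpha=0.15$. The displayed formula gives the factor $5/4$. With that factor, $p_{(1)}\le0.1$ implies that the estimator equals $3/4$ and that a rejection occurs. The FDR is then at least $0.19>\alpha$. Our power bounds hold for either factor, since they use only an upper bound on $C$.

## 3 FDR control

### 3.1 A general bound

Write $x\preceq_t y$ if, for every $j$, either $x_j=y_j$ or $x_j<y_j\le t$. Let $(\hat\pi_t)_{0\le t\le\bar t}$ be a family of estimators, with $\bar t\le1$. Call $t\in[0,\bar t]$ *admissible* for $x$ if $mt\hat\pi_t(x)\le\alpha R_x(t)$.

**Proposition 3.1.** *Suppose that every $x\in[0,1]^m$ has a largest admissible value $T(x)$, and that*
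$$
x\preceq_t y\quad\Longrightarrow\quad\hat\pi_t(x)\le\hat\pi_t(y). \tag{3}
$$
*In both settings, the procedure with threshold $T(p)$ satisfies*
$$
\mathrm{FDR}\le\frac\alpha m\sum_{i\in\mathcal H_0}\mathbb E\Big[\sup_t\frac1{\hat\pi_t(q^i)}\Big].
$$

The proof is in Section A.1. Taking $\hat\pi_t$ constant in $t$ gives both parts of [6, Theorem 3.1].

### 3.2 Application to MS and IMS

**Theorem 3.2** ([6, Theorems 4.1–4.3]). *Let $\alpha,\epsilon,\underline\pi\in(0,1)$ and $\kappa\in[0,1-\epsilon]$. MS has FDR at most $\alpha$ in both settings. IMS-$\kappa$ and IMS-$\hat\kappa$ have FDR at most $\alpha$ in the conformal setting, and in the independent setting with uniform null $p$-values.*

The proof is in Section A.2.

### 3.3 Normalizing factors

**Proposition 3.3.** *Let $k=n\wedge(\underline\pi m)$ and suppose that $k\epsilon\ge6$. In both settings,*
$$
C\vee D\le1+\frac{11}{\epsilon\sqrt k}+4m\,e^{-k\epsilon^2/72}.
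$$

The proof is in Section A.3. In the conformal case, [6, Proposition 4.5] has $\epsilon^{-2}$ in place of $\epsilon^{-1}$ in the leading error term.

## 4 Optimality with convergence rates

### 4.1 Models

A parameter $\theta=(\pi_0,F_0,F_1)$ consists of $\pi_0\in(0,1]$ and two continuous distribution functions supported on $[0,1]$, with $F_0(x)\le x$ there. Independently for each $i\in[m]$, hypothesis $i$ is null with probability $\pi_0$, and $V_i$ is drawn from $F_0$ if it is null and from $F_1$ otherwise. The $V_i$ are thus i.i.d. with distribution function $F=\pi_0F_0+(1-\pi_0)F_1$.

- In the *independent model*, $p_i=V_i$.
- In the *conformal model*, $F_0$ is uniform, $S_{n+i}=1-V_i$, and $S_k=1-U_k$ for an independent uniform sample $U_1,\dots,U_n$.

Theorem 3.2 applies conditionally on $\mathcal H_0$. Limits are taken as $\nu=n\wedge m\to\infty$, with $\theta$ fixed.

The law of $p$ depends on $\theta$ only through $F$. Given a parameter set $\Theta$ containing $\theta$, the identifiable null proportion is
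$$
\pi^*=\sup\{\pi_0':\ (\pi_0',F_0',F_1')\in\Theta\text{ has mixture }F\}.
$$

### 4.2 Estimator class

An estimator $\tilde\pi$ is a *competitor* over $\Theta$ if it has the following two properties.

1. For some $\kappa'\in(0,1]$ with $F_0(\kappa')=\kappa'$ throughout $\Theta$, we have $\mathrm{FDR}_\theta(\mathrm{ABH}_\alpha(\tilde\pi,\kappa'))\le\alpha$ for all $\alpha\in(0,1)$, all $\theta\in\Theta$ and all sample sizes with $m\ge2$.
2. For each $\theta\in\Theta$, there are a constant $\bar\pi>0$ and sequences $\eta,\delta\to0$ such that $\mathbb P_\theta(|\tilde\pi-\bar\pi|\le\eta)\ge1-\delta$ for large $\nu$.

The condition on $\kappa'$ holds when $\kappa'=1$ and when the nulls are uniform. These are the two cases of [6, Lemma B.1], on which [6, Theorem 5.1] rests. Some condition is needed, because every estimator controls the FDR if no null $p$-value can fall in $[0,\kappa']$.

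We also count the oracle $\tilde\pi=\pi^*$ as a competitor, with $\eta=\delta=0$.

### 4.3 A sufficient condition for optimality

Given a competitor and a sequence $\eta^*\ge0$, put
$$
\alpha'=\alpha\Big(1-\frac{\eta^*}{\pi^*}\Big)\Big(1-\frac{\eta}{\pi^*-\eta}\Big).
$$
We consider only sample sizes with $\eta^*<\pi^*$, since for large $\nu$ the others give no positive level $\alpha'$. Below, how large $\nu$ must be does not depend on $\alpha$.

**Theorem 4.1** ([6, Theorem 5.1]). *In either model, let $\theta\in\Theta$ and let $\tilde\pi$ be a competitor. Suppose that*
$$
\mathbb P_\theta(\hat\pi\le\pi^*+\eta^*)\ge1-\delta^* \tag{4}
$$
*for large $\nu$. Then, for large $\nu$,*
$$
\mathrm{Pow}_\theta(\mathrm{ABH}_{\alpha'}(\tilde\pi))-\mathrm{Pow}_\theta(\mathrm{ABH}_\alpha(\hat\pi,\kappa))\le\delta^*+\delta
$$
*for all $\alpha\in(0,1]$ and $\kappa\in[0,1]$ such that $\kappa=1$ or $\alpha(1-\eta^*/\pi^*)\le\kappa\pi^*$.*

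The proof is in Section B.1. The last condition contains the range $\alpha\le\kappa\pi^*$ of [6]. The slightly wider range lets us handle a density whose minimum is at $1$.

### 4.4 Application to standard settings

Let $\Theta_{\succeq U}$ be the set of parameters for which $F$ has a Lipschitz density $f$ on $[0,1]$, and let $L$ be the Lipschitz constant of $f$. Let $\Theta_U$ be the subset on which $F_0$ is uniform and $\pi_0<1$. Define
$$
g(\lambda)=\frac{1-F(\lambda)}{1-\lambda}\quad\text{if }\Theta=\Theta_{\succeq U},\qquad g(\lambda)=f(\lambda)\quad\text{if }\Theta=\Theta_U,
$$
with $g(1)=f(1)$ in both cases. Let $\lambda^*$ be the smallest minimizer of $g$ on $[0,1]$.

| Case | Model | Procedure | $\epsilon$ | $\underline\pi$ | $\eta^*$ |
|---|---|---|---|---|---|
| (a) | independent, $\Theta_{\succeq U}$ | MS | $m^{-1/4}$ | $\frac12\wedge\frac{162}{\log m}$ | $4\sqrt{\log m}\;m^{-1/4}$ |
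| (b) | independent, $\Theta_U$ | IMS-$\hat\kappa$ | $m^{-1/4}$ | $\frac12\wedge\frac{41}{\log(2m)}$ | $5\sqrt{2\log(2m)}\;m^{-1/4}$ |
| (c) | conformal, $\Theta_U$ | IMS-$\hat\kappa$ | $\nu^{-1/8}$ | $\frac12\wedge\frac1{\log m}$ | $10\sqrt{(1+L)\log m}\;\nu^{-1/8}$ |
| (d) | conformal, $\Theta_U$, $\log m=o(\sqrt\nu)$ | IMS-$\hat\kappa$ | $\nu^{-1/4}$ | $\frac12\wedge\frac1{\log m}$ | $(14+2L)\sqrt{\log m}\;\nu^{-1/4}$ |

**Theorem 4.2.** *In each case of the table, $\pi^*=\min g$. For every $\theta\in\Theta$, every competitor $\tilde\pi$ and all large $\nu$, the listed procedure $\mathcal R_\alpha$ at level $\alpha$ satisfies*
$$
\mathrm{Pow}_\theta(\mathrm{ABH}_{\alpha'}(\tilde\pi))-\mathrm{Pow}_\theta(\mathcal R_\alpha)\le\frac1m+\delta.
$$
*This holds for all $\alpha\in(0,1]$ in case (a), and for all $\alpha\in(0,\lambda^*\pi^*]$ in cases (b)–(d).*

The proof is in Section B.2. Case (a) is [6, Corollary 5.4], cases (b) and (c) are [6, Corollary 5.7], and case (d) is the improved conformal rate.

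## 5 Discussion

Condition (3) explains why MS and IMS can be treated together. MS satisfies it because its estimator is monotone, and IMS because its estimator ignores the rejected $p$-values.

The restriction $\alpha\le\lambda^*\pi^*$ for IMS is the same as in [6], and we do not settle the question raised there of removing it. Nor do we revisit the computational shortcut of [6, Proposition 4.4], which is not needed for FDR control or optimality.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Fix $i\in\mathcal H_0$ and write $q=q^i$. Let $\mathcal G=[0,1]$ in the independent setting and $\mathcal G=\{0,h,\dots,1\}$ in the conformal setting. For $u\in\mathcal G$, define the vector $x(u)$ by
$$
x_i(u)=u,\qquad x_j(u)=q_j+h\mathbf 1\{q_j<u\}\quad(j\ne i).
$$
Then $p=x(p_i)$, and $p_i$ is super-uniform and independent of $q$. Only the conformal case needs checking. There $q$ is determined by the unordered set $\{S_1,\dots,S_n,S_{n+i}\}$ and the other test scores. Given these, the rank $p_i/h$ of $S_{n+i}$ in that set, counted from the top, is uniform on $[n+1]$. Also, $p_j=q_j+h\mathbf 1\{S_{n+i}<S_{n+j}\}$, and $S_{n+i}<S_{n+j}$ holds exactly when this rank exceeds $q_j/h$.

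By construction, $x(0)=q$, and
$$
x(u)\preceq_t x(v)\qquad\text{for }u,v\in\mathcal G\text{ with }u\le v\le t. \tag{5}
$$

Condition on $q$, and put
$$
T_u=T(x(u)),\qquad A=\{u\in\mathcal G:u\le T_u\},\qquad\tau=\sup A.
$$
Note that $0\in A$. We claim that $T_u\ge v$ for all $u,v\in A$. This is clear if $v\le u$. If $u<v$, then $x(u)\preceq_{T_v}x(v)$ by (5). Passing from $x(v)$ to $x(u)$ leaves $R(T_v)$ unchanged and, by (3), does not increase $\hat\pi_{T_v}$. So $T_v$ remains admissible, and $T_u\ge T_v\ge v$.

For $u\in A$ we therefore have $T_u\ge\tau$, and also $q\preceq_{T_u}x(u)$ by (5). Hence
$$
\alpha R_{x(u)}(T_u)\ge mT_u\,\hat\pi_{T_u}(x(u))\ge m\tau\inf_t\hat\pi_t(q).
$$
Hypothesis $i$ is rejected exactly when $p_i\in A$, which has conditional probability at most $\tau$. It follows that
$$
\mathbb E\Big[\frac{\mathbf 1\{p_i\le T(p)\}}{1\vee R_p(T(p))}\,\Big|\,q\Big]\le\frac\alpha m\sup_t\frac1{\hat\pi_t(q)},
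$$
where the left side vanishes if $\tau=0$. Take expectations and sum over $i\in\mathcal H_0$. ∎

### A.2 Proof of Theorem 3.2

We first check that the supremum in (2) is attained. The function
$$
\phi(a,b)=\underline\pi\vee\frac{D\,(1\vee N_p((a,b)))}{m(b-a)}
$$
is lower semicontinuous, so $\hat\pi^{\rm IMS}_t$ is its minimum over $\mathcal I_t$. Since $R_p$ is upper semicontinuous, the triples $(t,a,b)$ with $0\le t\le a\le b-\epsilon\le1-\epsilon$ and $mt\phi(a,b)\le\alpha R_p(t)$ form a compact set. Its projection on the first coordinate is the set in (2). Thus $\hat\kappa$ is a maximum, and by (1) it is the threshold of IMS-$\hat\kappa$.

The three procedures therefore have the form of Proposition 3.1, with $(\bar t,\hat\pi_t)$ equal to
$$
(1,\hat\pi^{\rm MS}),\qquad(\kappa,\hat\pi^{\rm IMS}_\kappa),\qquad(1-\epsilon,\hat\pi^{\rm IMS}_t).
$$
If $x\preceq_t y$, then $N_x\le N_y$ on every interval $[\lambda,1]$, and $N_x=N_y$ on every interval $(a,b)$ with $a\ge t$. This gives (3).

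If $m_0\le\underline\pi m$, the result follows from $\hat\pi_t\ge\underline\pi$. Otherwise, let $\mathcal I=\mathcal T$ for MS and $\mathcal I=\mathcal I_0$ for IMS. Deleting coordinates can only increase $Z_{\mathcal I}$, so
$$
\mathbb E\sup_t\frac1{\hat\pi_t(q^i)}
\le\frac m{K_{\mathcal I}}\,\mathbb E Z_{\mathcal I}\big((q^i_j)_{j\in\mathcal H_0}\big)
\le\frac m{K_{\mathcal I}}\,\mathbb E_{q\sim Q_{m_0}}Z_{\mathcal I}(q)
\le\frac m{m_0}.
$$
The middle step is an equality for independent uniform nulls. It is also an equality in the conformal setting, where the vector depends only on the ranks of $n+m_0$ exchangeable scores. For MS with super-uniform nulls it follows from stochastic domination, since $Z_{\mathcal T}$ is nonincreasing in each coordinate. Proposition 3.1 now gives $\mathrm{FDR}\le\alpha$. ∎

### A.3 Proof of Proposition 3.3

Fix an integer $s\in[\underline\pi m,m]$. Let $V_1,\dots,V_s$ be i.i.d. uniform, and let $Y$ be the uniform distance from their empirical distribution function to the identity on $[0,1]$. We realize $q\sim Q_s$ by taking $q_1=0$ and, for $j\ge2$,
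$$
q_j=V_j\quad\text{(independent)},\qquad q_j=G_{n+1}(V_j)\quad\text{(conformal)},
$$
where $G_{n+1}$ is the empirical distribution function of $n+1$ further uniform variables. Put $X=0$ in the first case and $X=\|G_{n+1}-\mathrm{id}\|_\infty$ in the second.

Apply Lemma C.2 to $(V_1,q_2,\dots,q_s)$. Changing the first coordinate removes at most one point from an interval, so every interval $I\subset[0,1]$ satisfies
$$
N_q(I)/s\ge|I|-\Delta,\qquad\Delta=2X+2Y+1/k.
$$
Let $Z$ be $Z_{\mathcal T}(q)$ or $Z_{\mathcal I_0}(q)$. If $\Delta\le\epsilon/2$, then $sZ\le(1-\Delta/\epsilon)^{-1}\le1+2\Delta/\epsilon$. In all cases $sZ\le m$. Therefore
$$
\mathbb E[sZ]\le1+2\,\mathbb E\Delta/\epsilon+m\,\mathbb P(\Delta>\epsilon/2).
$$
By Theorem C.1, each of $X$ and $Y$ exceeds $z$ with probability at most $2e^{-2kz^2}$, and so has mean at most $1.26/\sqrt k$. As $k\ge6$, this gives $2\,\mathbb E\Delta\le10.08/\sqrt k+2/k\le11/\sqrt k$.

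Finally, since $1/k\le\epsilon/6$, the event $\Delta>\epsilon/2$ forces $X\vee Y>\epsilon/12$. This has probability at most $4e^{-k\epsilon^2/72}$. ∎

## B Proofs for Section 4

In the conformal model, $p_i=h(1+nG_n(V_i))$, where $G_n$ is the empirical distribution function of $U_1,\dots,U_n$. Put $X=\|G_n-\mathrm{id}\|_\infty+h$ in that model, and $X=0$ in the independent model. In both,
$$
\max_i|p_i-V_i|\le X,\qquad X\to0\text{ in probability}. \tag{6}
$$

### B.1 Proof of Theorem 4.1

We first show that $\bar\pi\ge\pi^*$, which is trivial for the oracle. Suppose not. Then some $\theta'\in\Theta$ has mixture $F$ and null proportion $\pi_0'>\bar\pi$. Since $F(\kappa')\ge\pi_0'\kappa'$, there is $\alpha\in(0,1)$ with
$$
\bar\pi\kappa'<\alpha F(\kappa')<\pi_0'\kappa'. \tag{7}
$$
Under $\theta'$ the law of $p$ is unchanged, so $\tilde\pi\to\bar\pi$ in probability. By (6), the continuity of the distribution functions and the law of large numbers,
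$$
R_p(\kappa')/m\to F(\kappa'),\qquad\#\{i\in\mathcal H_0:p_i\le\kappa'\}/m\to\pi_0'\kappa'
$$
in probability. By (1) and the first inequality in (7), the threshold of $\mathrm{ABH}_\alpha(\tilde\pi,\kappa')$ equals $\kappa'$ with probability tending to one. Its FDR therefore tends to $\pi_0'\kappa'/F(\kappa')>\alpha$, a contradiction.

Now take $\alpha,\kappa$ as in the theorem, and $\nu$ large enough that also $2\eta<\pi^*$. With probability at least $1-\delta-\delta^*$, we have both $\tilde\pi\ge\pi^*-\eta$ and $\hat\pi\le\pi^*+\eta^*$. On this event, $\beta=(\alpha/\pi^*)(1-\eta^*/\pi^*)$ satisfies
$$
\alpha'\le\beta(\pi^*-\eta)\le\beta\tilde\pi,\qquad\beta\hat\pi\le\alpha.
$$
The threshold $t$ of $\mathrm{ABH}_{\alpha'}(\tilde\pi)$ thus obeys $mt\le\beta R_p(t)$. Hence $t\le1\wedge\beta\le\kappa$ and $mt\hat\pi\le\alpha R_p(t)$. By (1), $\mathrm{ABH}_\alpha(\hat\pi,\kappa)$ rejects everything that $\mathrm{ABH}_{\alpha'}(\tilde\pi)$ rejects. The complementary event contributes at most $\delta+\delta^*$ to the difference in power. ∎

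### B.2 Proof of Theorem 4.2

**The value of $\pi^*$.** If $\theta'\in\Theta$ has mixture $F$, then $g\ge\pi_0'$. Indeed, $1-F(\lambda)\ge\pi_0'(1-\lambda)$ in $\Theta_{\succeq U}$, and $f\ge\pi_0'$ in $\Theta_U$.

Conversely, let $0<w<\min g$, so that $w<1$. In $\Theta_U$, take the alternative density $(f-w)/(1-w)$. In $\Theta_{\succeq U}$, take
$$
F_0'=(F-1+w)_+/w,\qquad F_1'=1\wedge\big(F/(1-w)\big),
$$
where $F_0'(x)\le x$ because $1-F(x)\ge w(1-x)$. Either choice gives a parameter in $\Theta$ with mixture $F$ and null proportion $w$. Hence $\pi^*=\min g$.

**A deterministic interval.** Let $\kappa=(1-\epsilon)\lambda^*$, so that $\kappa\le1-\epsilon$ and $\kappa\le\lambda^*\le\kappa+\epsilon$. Put
$$
(\hat\pi,J)=(\hat\pi^{\rm MS},[\kappa,1])\quad\text{in case (a)},\qquad(\hat\pi,J)=(\hat\pi^{\rm IMS}_\kappa,(\kappa,\kappa+\epsilon))\quad\text{otherwise}.
$$
The function $g$ is $L$-Lipschitz. In case (a), this follows from $g(\lambda)=\int_0^1f(\lambda+(1-\lambda)y)\,dy$. The average of $f$ over $J$ is therefore at most $\pi^*+L\epsilon$ in every case.

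Let $Y$ be the uniform distance between $F$ and the empirical distribution function of the $V_i$. Since $f\le1+L$, Lemma C.2 and (6), applied to $J$, give
$$
\hat\pi\le\underline\pi\vee\Big[(C\vee D)\Big(\pi^*+L\epsilon+\frac{2(1+L)X+2Y+1/m}{\epsilon}\Big)\Big]. \tag{8}
$$

**Rates.** Put $r=\epsilon^{-1}\sqrt{(\log m)/\nu}$. Then $r\to0$ in every case. In case (c), this is because $\eta^*<1$ implies $r\le\nu^{-1/4}$.

Let $k=n\wedge(\underline\pi m)$. Since $\epsilon\ge m^{-1/4}$,
$$
\frac{k\epsilon^2}{\log m}\ge r^{-2}\wedge\frac{\underline\pi\sqrt m}{\log m}\to\infty.
$$
So Proposition 3.3 applies for large $\nu$, and its last term is at most $1/m=o(r)$. Using $k\ge\underline\pi\nu$, we obtain
$$
C\vee D\le1+\big(11/\sqrt\gamma+o(1)\big)r,\qquad\gamma=\lim\underline\pi\log m\in\{162,41,1\}.
$$
By Theorem C.1, with probability at least $1-1/m$,
$$
X\vee Y\le\sqrt{\log(4m)/(2\nu)}+h=\big(2^{-1/2}+o(1)\big)\,r\epsilon.
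$$
Insert these bounds in (8), and recall that $\underline\pi\to0$ and $0<\pi^*\le1$. For large $\nu$ we get the following.

- In cases (a) and (b), $X=0$ and $\epsilon=o(r)$, so $\hat\pi-\pi^*\le(11/\sqrt{41}+\sqrt2+o(1))\,r\le4r\le\eta^*$.
- In case (c), $\hat\pi-\pi^*\le O(r+\epsilon)=o(\eta^*)$.
- In case (d), $\epsilon=o(r)$, so $\hat\pi-\pi^*\le(11+\sqrt2\,(2+L)+o(1))\,r\le(14+2L)\,r=\eta^*$.

Thus (4) holds with $\delta^*=1/m$.

**Conclusion.** Case (a) follows from Theorem 4.1 without capping. In the other cases $\eta^*/\pi^*\ge\epsilon$, so $\alpha\le\lambda^*\pi^*$ implies $\alpha(1-\eta^*/\pi^*)\le\kappa\pi^*$. Theorem 4.1 then gives the stated bound for IMS-$\kappa$. The threshold $t\le\kappa$ of IMS-$\kappa$ satisfies
$$
mt\hat\pi^{\rm IMS}_t\le mt\hat\pi^{\rm IMS}_\kappa\le\alpha R_p(t),
$$
so $t\le\hat\kappa$ by (2). Since $\hat\kappa$ is the threshold of IMS-$\hat\kappa$ (Section A.2), the bound also holds for that procedure. ∎

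## C Auxiliary results

**Theorem C.1** (DKW inequality [11]). *If $\hat F_s$ is the empirical distribution function of $s$ i.i.d. variables with distribution function $F$, then $\mathbb P(\|\hat F_s-F\|_\infty>z)\le2e^{-2sz^2}$ for every $z>0$.*

**Lemma C.2.** *Let $F$ have a density $f\le M$. Suppose that the empirical distribution function of $v_1,\dots,v_s$ is within $Y$ of $F$ in uniform norm, and that $|x_j-v_j|\le X$ for all $j$. Then every interval $I\subset[0,1]$ satisfies*
$$
\Big|\frac{N_x(I)}s-\int_If\Big|\le2MX+2Y.
$$

*Proof.* If $I$ has endpoints $a\le b$, then
$$
N_v((a+X,b-X))\le N_x(I)\le N_v([a-X,b+X]).
$$
The $F$-masses of these two intervals are within $2MX$ of $\int_If$, and their empirical masses are within $2Y$ of their $F$-masses. ∎
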